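\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Rad}{\mathfrak{R}_n}
\newcommand{\Rhat}{\hat{R}_{\mathrm{PPL}}}
\newcommand{\fhat}{\hat{f}_{\mathrm{PPL}}}

\begin{document}

\noindent{\LARGE A One-Induction Proof of the Estimation Error Bound\\[4pt] for Proper Partial Labels}

\bigskip
\noindent Claude. Autonomous unpublished manuscript

\bigskip
\noindent{\bf Keywords:} Partial-label learning, estimation error, Rademacher complexity

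\begin{center}{\bf Abstract}\end{center}

In \emph{partial-label learning}, the class of a training instance is known only to lie in a given set. For \emph{proper} partial labels, Wu, Lv, and Sugiyama constructed an unbiased risk estimator and bounded the estimation error of its minimizer. Their proof quotes McDiarmid's inequality, the symmetrization inequality, and a vector contraction inequality that rests on the sharp Khintchine inequality. In this paper, we prove the bound from first principles without any of these four results. A four-line calculation exchanges one centered loss directly for a randomly signed sum of classifier outputs. A single induction over the examples then gives the high-probability bound. The assumptions are unchanged, while the leading constant drops from $4\sqrt2$ to $2\sqrt3$ and $\log(2/\delta)$ becomes $\log(1/\delta)$.

\section{Introduction}

\emph{Partial-label learning} (PL) asks for a multi-class classifier when the annotator supplies several candidate classes per instance, among which the correct one is hidden \citep{cour2011}. Statistical guarantees for PL depend on how the candidates are generated. \citet{feng2020} analyzed uniformly drawn candidate sets. \citet{wu2021} treated the much larger family of \emph{proper partial-label learning} (PPL) problems, in which the generation process may depend on the instance.

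The main guarantee of \citet{wu2021} has two parts. A posterior-weighted empirical risk is unbiased (their Theorem~3 and Corollary~1), and its minimizer obeys an estimation error bound in terms of the Rademacher complexities of the $K$ output coordinates (their Theorem~4). The first part follows from Bayes' rule. Nearly all of the work lies in the second, which goes through three separate stages: concentration, symmetrization, and contraction.

We show that the three stages can be carried out as one. Our contributions are as follows:
\begin{itemize}
\item We observe that the two-point argument behind contraction inequalities accepts a centered loss directly. Symmetrization, with its second sample and its Rademacher complexity of the loss class, is therefore unnecessary.
\item We deduce the estimation error bound, with smaller constants, by one induction. The only auxiliary estimates are two classical inequalities for a single real random variable, and we prove both.
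\end{itemize}

\section{Preliminaries}

This section fixes the notation and describes the earlier arguments on which we draw.

\subsection{Ordinary Multi-class Classification}

Let $(\bx,y)$ be a random pair in $\mathcal{X}\times\mathcal{Y}$, where $\mathcal{Y}=\{1,\dots,K\}$. For a loss $\cL:\mathbb{R}^K\times\mathcal{Y}\to[0,\infty)$, the risk of $f:\mathcal{X}\to\mathbb{R}^K$ is
\[
R(f)=\E\left[\cL(f(\bx),y)\right].
\]
The model is $\cF=\{(f_1,\dots,f_K):f_k\in\cF_k\}$, where each $\cF_k$ is a class of real functions on $\mathcal{X}$. The Rademacher complexity of $\cF_k$ is
\[
\Rad(\cF_k)=\E_{\bx_1,\dots,\bx_n}\E_{\sigma_1,\dots,\sigma_n}\sup_{f_k\in\cF_k}\frac1n\sum_{i=1}^n\sigma_if_k(\bx_i),
\]
with independent copies $\bx_i$ of $\bx$ and independent uniform signs $\sigma_i\in\{-1,+1\}$. We write $\|\cdot\|$ for the Euclidean norm. As is customary, suprema over the model are taken to be measurable.

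\subsection{Partial-Label Learning}

The learner observes $n$ independent copies $z_i=(\bx_i,s_i)$ of $z=(\bx,s)$, where the candidate set $s$ is a nonempty subset of $\mathcal{Y}$.

\begin{definition}[\citealp{wu2021}]
The partial labels are \emph{proper} when, for some function $C$,
\begin{equation}\label{eq:proper}
p(s|\bx,y)=C(\bx,s)\boldsymbol{1}\{y\in s\}.
\end{equation}
\end{definition}

The weights, the weighted loss, and the risk estimator of PPL are
\begin{gather*}
w_j(z)=\frac{p(y=j|\bx)\boldsymbol{1}\{j\in s\}}{\sum_{k\in s}p(y=k|\bx)},\\
\ell_f(z)=\sum_{j=1}^Kw_j(z)\cL(f(\bx),j),\qquad
\Rhat(f)=\frac1n\sum_{i=1}^n\ell_f(z_i).
\end{gather*}
Since $y\in s$, the denominator vanishes with probability zero, and there we take uniform weights on $s$. Let $f^*$ minimize $R$ over $\cF$, and let $\fhat$ minimize $\Rhat$ over $\cF$. Like the original theorem, ours concerns these exact weights rather than the softmax approximation used in training.

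\subsection{Related Work}

\paragraph{Risk Rewriting.}
Conditionally on $\bx$, properness is the \emph{coarsening at random} condition of \citet{heitjan1991}, whose description through posteriors is classical \citep{gill1997,grunwald2003}. \citet{chiang2023} gave a common derivation of risk rewrites for many kinds of weak supervision. We include this part of the argument only to be self-contained.

\paragraph{Symmetrization and Contraction.}
\citet{wu2021} followed the scheme of \citet{bartlett2002}. They bounded the estimation error by $2\sup_f|R(f)-\Rhat(f)|$, applied the inequality of \citet{mcdiarmid1989} to each tail, and symmetrized. Following \citet{feng2020}, they then compared the weighted and ordinary loss classes and invoked the vector contraction inequality of \citet{maurer2016}, whose constant $\sqrt2$ comes from \citet{szarek1976}. It is well known that a one-sided comparison with $f^*$ saves a factor of two \citep[Chapter~26]{shalev2014}, and we use this saving. Symmetrization and contraction remain separate stages there, as they do in recent expositions \citep[e.g.,][]{jiao2026}.

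Maurer's proof extends a two-point argument of \citet{meir2003}. The last two lines of our calculation~\eqref{eq:chain} are that argument, in the form of \citet[Lemma~7]{maurer2016}.

\paragraph{Potentials in Online Learning.}
An expected supremum of observed past terms plus randomly signed future terms is a known potential in online learning \citep{cesabianchi2011,rakhlin2012}, including versions with one sign per class \citep{rakhlin2015}. \citet{rakhlin2017} derived tail bounds from regret inequalities and sequential symmetrization. Our potential is modeled on this work. What we add is a direct comparison of a centered loss with signed outputs, which lets one such potential perform all three stages of the standard proof.

\section{Method}

We first state the two parts of the guarantee. We then introduce the potential that proves the second part and compare the resulting argument with the standard one. All proofs appear in full in Appendix~\ref{app:proofs}.

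\subsection{Guarantees for Proper Partial Labels}

\paragraph{Unbiased Risk Estimator.}
Properness says exactly that the weights are the posterior probabilities of the hidden label.

\begin{theorem}[\citealp{wu2021}]\label{thm:unbiased}
Condition~\eqref{eq:proper} is equivalent, up to null sets, to $w_j(z)=p(y=j|z)$ for all $j$. Under this condition, $\E\ell_f(z)=\E\Rhat(f)=R(f)$ for every $f$.
\end{theorem}

\paragraph{Estimation Error Bound.}
The main result is the following.

\begin{theorem}\label{thm:bound}
Assume~\eqref{eq:proper}, and assume that for all $f,h\in\cF$, $\bx\in\mathcal{X}$, and $j\in\mathcal{Y}$,
\[
0\le\cL(f(\bx),j)\le M,\qquad
|\cL(f(\bx),j)-\cL(h(\bx),j)|\le\rho\|f(\bx)-h(\bx)\|.
\]
For each $\delta\in(0,1)$, the inequality
\begin{equation}\label{eq:bound}
R(\fhat)-R(f^*)\le2\sqrt3\,\rho\sum_{k=1}^K\Rad(\cF_k)+2M\sqrt{\frac{\log\frac1\delta}{2n}}
\end{equation}
holds with probability at least $1-\delta$.
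\end{theorem}

Theorem~4 of \citet{wu2021} is~\eqref{eq:bound} with the larger quantities $4\sqrt2$ and $\log\frac2\delta$ in place of $2\sqrt3$ and $\log\frac1\delta$, so it follows at once (for $\delta\ge1$ there is nothing to prove). We have spelled out two conventions of that theorem. The loss is nonnegative, as its bounded-difference step requires, and the Lipschitz condition is Euclidean, as its contraction step requires.

\subsection{Proof by a Single Potential}

\paragraph{The Potential.}
Let $\bs_1,\dots,\bs_n$ be uniform on $\{-1,+1\}^K$, independent of each other and of the data. To example $i$ we attach a centered excess loss and a signed sum of outputs:
\begin{align*}
U_i(f)&=R(f)-R(f^*)-\bigl(\ell_f(z_i)-\ell_{f^*}(z_i)\bigr),\\
V_i(f)&=2\sqrt3\,\rho\,\bigl\langle\bs_i,\,f(\bx_i)-f^*(\bx_i)\bigr\rangle.
\end{align*}
For $m=0,\dots,n$, define a function of $z_1,\dots,z_m$ by
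\begin{equation}\label{eq:potential}
W_m=\E_{>m}\sup_{f\in\cF}\Bigl\{\sum_{i\le m}U_i(f)+\sum_{i>m}V_i(f)\Bigr\},
\end{equation}
where $\E_{>m}$ averages over the pairs $(z_i,\bs_i)$ with $i>m$. Then $W_0/n$ is the first term of~\eqref{eq:bound}, and $W_n/n$ dominates the estimation error. We show that revealing one more example does not raise the potential on average, and that the possible new values lie in an interval of length $2M$. These two facts give the theorem.

\paragraph{Comparison with the Standard Proof.}
Table~\ref{tab:compare} lists what each argument needs once its quoted results are unfolded. The middle column is the leanest version of the standard proof that we know. It compares with $f^*$ on one side only, applies contraction directly to the weighted loss, and settles for the elementary Khintchine constant. Relative even to that version, our proof removes the symmetrization argument and one of the two inductions. In their place it uses only the first two inequalities in~\eqref{eq:chain}, which are $\sup(a+b)\le\sup a+\sup b$ and $\sup\E\le\E\sup$.

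\begin{table}[t]\centering
\caption{Ingredients of complete proofs of the estimation error bound.}
\label{tab:compare}
\vspace{0.2cm}
\small
\begin{tabular}{lccc}
\toprule
 & Wu et al. & Standard, streamlined & This paper\\
\midrule
Two tails and a union bound & yes & no & no\\
Sharp Khintchine inequality & yes & no & no\\
Symmetrization with a second sample & yes & yes & no\\
Rademacher complexities of loss classes & 2 & 1 & 0\\
Inductions over the examples & 2 & 2 & 1\\
\bottomrule
\end{tabular}
\end{table}

\section*{Conclusions}

The estimation error bound for proper partial labels follows from one exchange inequality and one induction, with better constants than before. Properness enters only through unbiasedness. The same proof therefore covers any risk estimator that is an average of independent, identically distributed terms that are unbiased, bounded, and Lipschitz in the classifier output.

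\appendix
\section*{Appendix}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:unbiased}}

Under~\eqref{eq:proper}, we have $p(y=j,s|\bx)=C(\bx,s)\,p(y=j|\bx)\boldsymbol{1}\{j\in s\}$. When $p(s|\bx)>0$, normalizing over $j$ cancels $C$ and gives $p(y=j|z)=w_j(z)$. Conversely, this identity gives $p(s|\bx,y=j)=p(s|\bx)w_j(z)/p(y=j|\bx)$, which depends on $j$ only through $\boldsymbol{1}\{j\in s\}$. Finally, the identity shows that $\ell_f(z)=\E[\cL(f(\bx),y)\,|\,z]$, whose mean is $R(f)$. \qed

\subsection{Proof of Theorem~\ref{thm:bound}}

We begin with the two scalar facts, a crude Khintchine inequality and the lemma of \citet{hoeffding1963}, together with their classical proofs.

\begin{lemma}\label{lem:scalar}
\emph{(a)} If $\bs$ is uniform on $\{-1,+1\}^K$ and $\bv\in\mathbb{R}^K$, then $\|\bv\|\le\sqrt3\,\E|\langle\bs,\bv\rangle|$.

\noindent\emph{(b)} If $|\xi-b|\le M$ for a constant $b$, then $\E e^{\lambda\xi}\le e^{\lambda\E\xi+\lambda^2M^2/2}$ for all $\lambda\in\mathbb{R}$.
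\end{lemma}

\begin{proof}
(a) We may take $\|\bv\|=1$. Then $T=\langle\bs,\bv\rangle$ has $\E T^2=1$ and $\E T^4=3-2\sum_kv_k^4\le3$. Now use H\"older's inequality $\E T^2\le(\E|T|)^{2/3}(\E T^4)^{1/3}$.

(b) The function $\psi(\lambda)=\log\E e^{\lambda\xi}$ has $\psi(0)=0$ and $\psi'(0)=\E\xi$. Its second derivative is the variance of $\xi$ under the density $e^{\lambda\xi-\psi(\lambda)}$, which is at most $M^2$ because $(\xi-b)^2\le M^2$. Now use Taylor's formula.
\end{proof}

The next lemma is the exchange step. It concerns a single pair $(z_i,\bs_i)$, so we drop the index $i$. Every supremum from here on is taken over expressions that vanish at $f^*$. It is therefore nonnegative, and its expectations exist in $[0,\infty]$ and may be taken in any order.

\begin{lemma}\label{lem:exchange}
For every fixed $A:\cF\to\mathbb{R}$ with $A(f^*)=0$,
\[
\E\sup_{f}\{A(f)+U(f)\}\le\E\sup_{f}\{A(f)+V(f)\}.
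\]
\end{lemma}

\begin{proof}
Put $g_f=\ell_f(z)-\ell_{f^*}(z)$, so that $U(f)=\E g_f-g_f$ by Theorem~\ref{thm:unbiased}. The weights $w_j(z)$ are nonnegative and sum to one. Hence the Lipschitz condition and Lemma~\ref{lem:scalar}(a) give, for each $z$,
\begin{equation}\label{eq:increment}
2(g_f-g_h)\le2\rho\|f(\bx)-h(\bx)\|\le\E_{\bs}|V(f)-V(h)|.
\end{equation}
Consequently,
\begin{equation}\label{eq:chain}
\begin{aligned}
2\,\E\sup_f\{A(f)+U(f)\}
&\le\sup_f\{A(f)+2\E g_f\}+\E\sup_h\{A(h)-2g_h\}\\
&\le\E\sup_{f,h}\{A(f)+A(h)+2(g_f-g_h)\}\\
&\le\E\sup_{f,h}\{A(f)+A(h)+|V(f)-V(h)|\}\\
&=\E\sup_f\{A(f)+V(f)\}+\E\sup_h\{A(h)-V(h)\}.
\end{aligned}
\end{equation}
The first line splits the supremum of a sum. The second uses $\sup\E\le\E\sup$, and the third uses it again after~\eqref{eq:increment}. In the fourth, the absolute value can be dropped because $f$ and $h$ may be swapped. The two final terms are equal, since replacing $\bs$ by $-\bs$ turns $V$ into $-V$.
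\end{proof}

We now prove the theorem. We may assume that $M>0$ and that the right side of~\eqref{eq:bound} is finite, as the claim is otherwise trivial.

\paragraph{Endpoints.}
In $W_0$, the terms containing $f^*$ come out of the supremum and average to zero over the signs. What remains splits over the $K$ coordinates. In $W_n$, we choose $f=\fhat$ and use $\Rhat(\fhat)\le\Rhat(f^*)$. This gives
\begin{equation}\label{eq:ends}
W_0=2\sqrt3\,\rho\,n\sum_{k=1}^K\Rad(\cF_k),\qquad
W_n\ge n\bigl(R(\fhat)-R(f^*)\bigr).
\end{equation}

\paragraph{Induction.}
Fix $z_1,\dots,z_{m-1}$, and suppose that $W_{m-1}$ is finite. Apply Lemma~\ref{lem:exchange} to example $m$ with $A=\sum_{i<m}U_i+\sum_{i>m}V_i$, which does not involve $(z_m,\bs_m)$, and then take $\E_{>m}$. We obtain
\[
\E_{z_m}W_m\le W_{m-1}.
\]
Moreover, $z_m$ enters~\eqref{eq:potential} only through the term $\ell_f(z_m)-\ell_{f^*}(z_m)\in[-M,M]$. Thus $b-M\le W_m\le b+M$, where $b$ is the value of~\eqref{eq:potential} with that term deleted and does not depend on $z_m$. In particular, $b$ and $W_m$ are finite. By Lemma~\ref{lem:scalar}(b), for $\lambda>0$,
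\[
\E_{z_m}e^{\lambda W_m}\le e^{\lambda W_{m-1}+\lambda^2M^2/2}.
\]
Induction on $m$ yields $\E e^{\lambda W_n}\le e^{\lambda W_0+n\lambda^2M^2/2}$. For $t>0$, Markov's inequality with $\lambda=t/M^2$ then gives
\[
P(W_n>W_0+nt)\le e^{-nt^2/(2M^2)}.
\]
The right side equals $\delta$ when $t=2M\sqrt{\log(1/\delta)/(2n)}$. Together with~\eqref{eq:ends}, this proves~\eqref{eq:bound}. \qed

\end{document}
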